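# On the differentiability of the value function of continuous-time switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger recently found a stable discrete-time switched linear system in the plane whose optimal and worst-case value functions, for a quadratic cost, are non-differentiable on dense sets. This paper asks how far the phenomenon extends to continuous time, for quadratic costs and systems that are stable under arbitrary switching. First, we prove that it cannot occur in the plane: with $m$ modes, both value functions are continuously differentiable outside $O(m^4)$ lines. Then, as our main result, we construct in every dimension $n\ge4$ two commuting rational matrices and a positive definite rational quadratic cost for which both value functions are non-differentiable on dense sets. In this example, unlike the discrete-time one, no state feedback defined by finitely many polynomial or analytic inequalities is optimal from all initial states. The case $n=3$ is left open.

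## I. Introduction

A switched linear system evolves according to one of finitely many linear modes, selected by a switching signal [2]. Given a cost on the state, a controller choosing the signal minimizes the accumulated cost, and an adversary maximizes it. The results, as functions of the initial state, are the *optimal* and *worst-case value functions*. Numerical methods typically represent or bound them by piecewise quadratic functions [3], [4], so it matters whether they are piecewise smooth.

In discrete time, Berger [1] showed that they need not be. For two scaled planar rotations and a quadratic cost, both value functions are non-differentiable on dense sets. A tie between the two modes creates a kink, and an irrational rotation spreads it. The optimal switching law of that example is nevertheless simple, since its regions are bounded by two lines.

This paper treats continuous time, where that mechanism is not available. The switching instants can now move continuously with the initial state, so an ordinary tie between modes creates no kink. We first show that the obstacle is real: for every stable planar system with quadratic cost, the value functions are continuously differentiable outside finitely many lines (Theorem 1).

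We then show that dense non-differentiability does occur in every dimension $n\ge4$, with two commuting modes and a quadratic cost (Theorem 2). The system consists of two damped oscillators, and the mode only selects their common speed. The optimal switching law is irregular too: its switching states lie in no analytic hypersurface.

The proof replaces the tie by a topological obstruction. We show that the switching function of an optimal trajectory cannot have a double zero in a certain region. We also show that, along suitable arcs of initial states, however short, any continuous family of optimal trajectories would eventually produce such a zero.

### Related work

The closest work is [1]. From it we take the question, the use of scaled rotations, and the idea of spreading a local defect by an irrational rotation. Other irregular value functions in discrete time appear in [5], for a nonlinear autonomous system, and in [6], where a constrained piecewise affine problem has infinitely many affine pieces on a compact set.

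In continuous time, several theorems exclude dense singularities. Barilari and Boarotto [7] prove smoothness on an open dense subset of the interior of the attainable set, for control-affine problems with fixed final time and a quadratic control cost. Bressan, Mazzola and Nguyen [8] show that the singular set is generically nowhere dense for a class of finite-horizon problems. In the other direction, analytic problems can have value functions that are not subanalytic [9], and distance functions from hypersurfaces of low regularity can have dense singular sets [10]. None of these results concerns the infinite-horizon quadratic cost of a switched linear system.

Some of our tools are classical. The link between differentiability and uniqueness of optimal trajectories is a standard theme [11], and it is used for Barabanov norms in [12]. Lemma 4(ii) is a second-order necessary condition of the kind surveyed in [13]. The planar proof resembles the study of indifference points in optimal control with one state variable [14]. We prove the versions that we need.

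*Notation.* We write $[m]=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$, the maximum norm is $|\cdot|_\infty$, and $\mathcal H^k$ is the $k$-dimensional Hausdorff measure.

## II. Problem statement

### A. Switched linear systems

A continuous-time switched linear system $\mathcal A=\{A_i\}_{i=1}^m\subseteq\mathbb R^{n\times n}$ is given by
$$\dot\xi(t)=A_{\sigma(t)}\xi(t),\qquad t\ge0,$$
where the switching signal $\sigma:[0,\infty)\to[m]$ is measurable. The solution starting at $x$ is $\xi(t,x,\sigma)$.

All our systems are *stable*: there are $C,\gamma>0$ such that $\|\xi(t,x,\sigma)\|\le Ce^{-\gamma t}\|x\|$ for all $t$, $x$ and $\sigma$. By the Lie product formula, every combination of modes with positive coefficients is then a Hurwitz matrix.

### B. Optimal and worst-case value functions

For a quadratic form $c$ on $\mathbb R^n$, let
$$J(x,\sigma)=\int_0^\infty c(\xi(t,x,\sigma))\,dt,\qquad J^\star(x)=\inf_\sigma J(x,\sigma),\qquad J^\circ(x)=\sup_\sigma J(x,\sigma).$$

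Stability gives $J(x,\sigma)=x^\top P_\sigma x$ with $\|P_\sigma\|\le K$, where $K$ does not depend on $\sigma$. Hence $J^\circ+K\|\cdot\|^2$ and $K\|\cdot\|^2-J^\star$ are convex. In particular, both value functions are locally Lipschitz. The non-differentiability set of a convex function on $\mathbb R^n$ is covered by countably many Lipschitz hypersurfaces [15]. Thus $J^\star$ and $J^\circ$ are differentiable outside sets of $\sigma$-finite $\mathcal H^{n-1}$ measure.

We also use the standard Hamilton–Jacobi–Bellman equation (see, e.g., [16]). It follows by expanding the dynamic programming principle to first order in time.

**Proposition 1.** *At every point $x$ where $J^\circ$ is differentiable,*
$$c(x)+\max_{i\in[m]}\nabla J^\circ(x)^\top A_ix=0 .$$

## III. Piecewise differentiability of the value functions in the plane

The example of [1] is planar and has a quadratic cost. Our first result shows that it has no continuous-time counterpart.

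**Theorem 1.** *Let $\mathcal A\subseteq\mathbb R^{2\times2}$ be a stable system with $m$ modes, and let $c$ be a quadratic form. Then $J^\star$ and $J^\circ$ are continuously differentiable outside a union of at most $C_0m^4$ lines through the origin, where $C_0$ is an absolute constant.*

*Proof.* Replacing $c$ by $-c$ turns $J^\circ$ into $-J^\star$, so we only treat $J^\circ$. Let $V(y)=J^\circ([1,y]^\top)$ and $\tilde c(y)=c([1,y]^\top)$. Since $J^\circ(x)=x_1^2V(x_2/x_1)$ for $x_1\ne0$, it suffices to show that $V$ is $C^1$ outside $O(m^4)$ points.

Write $A_i[1,y]^\top=g_i(y)[1,y]^\top+w_i(y)[0,1]^\top$, with polynomials $g_i,w_i$ of degree at most two. By Proposition 1, wherever $V'$ exists,
$$\max_{i\in[m]}\{\tilde c+2g_iV+w_iV'\}=0. \tag{1}$$

*Partition of the line.* Cut $\mathbb R$ at the roots of the nonzero polynomials $w_i$. On one of the resulting open intervals, let $M_+$, $M_-$ and $M_0$ be the sets of indices with $w_i>0$, $w_i<0$ and $w_i\equiv0$. For $i\notin M_0$, put
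$$f_i(y,v)=-\frac{\tilde c(y)+2g_i(y)v}{w_i(y)},\qquad f_+=\min_{i\in M_+}f_i,\qquad f_-=\max_{i\in M_-}f_i .$$
We use $f_\pm$ only if $M_\pm\neq\emptyset$.

For $i\in M_0$, the number $g_i(y)$ is an eigenvalue of $A_i$, so it is negative. Put $S_i=-\tilde c/(2g_i)$.

For $(i,j)\in M_+\times M_-$, the number $g_i/w_i-g_j/w_j$ is an eigenvalue of the positive combination $A_i/w_i-A_j/w_j$, so it is also negative. Hence $f_i-f_j$ is strictly increasing in $v$. It vanishes at $v=S_{ij}(y)$ for a rational function $S_{ij}$.

Over all intervals, the functions $S_i$ and $S_{ij}$ come from a list of $O(m^2)$ rational functions of bounded degree. For all $R,\hat R$ in this list and all $i\notin M_0$, cut further at the isolated zeros of $R-\hat R$ and of $f_i(y,R(y))-R'(y)$. This leaves $O(m^4)$ open intervals. Fix one of them, $I$. We show that $V$ is $C^1$ on $I$ outside at most four points.

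If $I$ has no function $S_i$ or $S_{ij}$, then all $w_i$ have the same strict sign. By (1), $V'$ agrees almost everywhere with a continuous function, so $V$ is $C^1$ on $I$.

Otherwise, let $S$ be the maximum of these functions. It is a single rational function on $I$, and $V\ge S$ by (1) and continuity. Each of the functions
$$\psi_\pm(y)=f_\pm(y,S(y))-S'(y)$$
has a constant sign on $I$, possibly zero. When both are defined, $\psi_-\le\psi_+$, because $S\ge S_{ij}$.

*One kink per component.* Let $(y_0,y_1)$ be a component of $\{y\in I:V(y)>S(y)\}$. On it, $f_-(y,V(y))<f_+(y,V(y))$ when both are defined, and (1) shows that $V'$ equals one of these values wherever it exists.

Since $V$ is convex up to a quadratic term, its right derivative is right-continuous, has left limits, and only jumps upward. The right derivative therefore equals $f_{\ell(y)}(y,V(y))$ for a label $\ell(y)\in\{-,+\}$. This label is constant just to the right of each point and is no larger just to its left. Hence $\ell$ is nondecreasing, and $V$ is $C^1$ on $(y_0,y_1)$ outside at most one point.

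*At most two components.* Suppose that $y_0,y_1\in I$. Then $E=V-S$ vanishes at both ends and is positive in between. Moreover, $|E'-\psi_\ell|\le C_1E$ outside at most one point, for some constant $C_1$. Let $\ell_0\le\ell_1$ be the labels near $y_0$ and $y_1$.

If $\psi_{\ell_0}\le0$, then $E'\le C_1E$ near $y_0$, and Grönwall's inequality contradicts $E>0$. Thus $\psi_{\ell_0}>0$ on $I$. The same argument, run backward from $y_1$, gives $\psi_{\ell_1}<0$ on $I$. This contradicts $\psi_{\ell_0}\le\psi_{\ell_1}$.

Every component therefore shares an endpoint with $I$, so there are at most two. On the rest of $I$ we have $V=S$. The exceptional points are at most one kink and one endpoint for each component. ∎

Kinks do occur in the plane. For $A_1=\operatorname{diag}(-1,-2)$, $A_2=\operatorname{diag}(-2,-1)$ and $c=\|\cdot\|^2$, the cost at each time is convex in the time spent in mode 1. This gives $J^\circ(x)=\frac14\|x\|^2+\frac14\max\{x_1^2,x_2^2\}$.

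## IV. Possible non-differentiability on dense subsets in dimension four and higher

We now turn to the main result.

**Theorem 2.** *Let $n\ge4$. There exist a stable system $\{A_1,A_2\}\subseteq\mathbb Q^{n\times n}$ with $A_1A_2=A_2A_1$, and a positive definite quadratic form $c$ with rational coefficients, such that each of $J^\star$ and $J^\circ$ has the following properties.*

*(a) Its set of non-differentiability points is dense in $\mathbb R^n$. This set has infinite $\mathcal H^{n-1}$ measure in every nonempty open set.*

*(b) From each initial state, the value is attained by a signal that switches finitely often on bounded time intervals. For any selection of such signals, one for each initial state, no nonzero real-analytic function on $\mathbb R^n$ vanishes at all the states where the selected trajectories switch.*

By Section II-B, the dimension $n-1$ in (a) is the largest possible.

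To interpret (b), consider a state feedback that selects the mode from the signs of finitely many nonzero polynomials, or real-analytic functions on $\mathbb R^n$. It can switch only where their product vanishes. Hence it cannot generate optimal, or worst-case, trajectories from all initial states.

### A. Proof of Theorem 2

We first treat $n=4$, in coordinates where the data are irrational. Higher dimensions and rationality are handled at the end.

#### 1) Case $n=4$

Fix the constants
$$\epsilon=10^{-4},\qquad\lambda=\epsilon^2,\qquad\delta=10^{-2},\qquad\omega=\sqrt{1+\epsilon},\qquad\kappa=\omega-1 .$$
The number $\omega=\sqrt{10001}/100$ is irrational, and $\epsilon/3<\kappa<\epsilon/2$.

Identify $x\in\mathbb R^4$ with $(z_1,z_2)=(x_1+\mathrm ix_2,\,x_3+\mathrm ix_4)$. Define the commuting linear maps
$$\Omega(z_1,z_2)=(\mathrm iz_1,\mathrm i\omega z_2),\qquad\Lambda(z_1,z_2)=(2\lambda z_1,\lambda z_2).$$
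The two modes are
$$A_1=\frac{\Omega}{1-\epsilon}-\Lambda,\qquad A_2=\frac{\Omega}{1+\epsilon}-\Lambda .$$
They commute, and every trajectory satisfies $\|\xi(t)\|\le e^{-\lambda t}\|\xi(0)\|$. The cost is
$$c(x)=3\|x\|^2+b(x)+q(x),\qquad b(x)=3x_1x_3+\omega x_2x_4,\qquad q(x)=x_1^2-2x_1x_2-x_2^2 .$$
It is positive definite, because $|b(x)|\le\frac32\|x\|^2$ and $|q(x)|\le\sqrt2\|x\|^2$.

Write $z_j=r_je^{\mathrm i\phi_j}$, and put $\rho=r_1r_2$ and $\theta=(\alpha,\beta)=(\phi_1-\phi_2,\,\phi_1+\phi_2)$. Then $b=\rho\,\tilde b(\theta)$ and $q=r_1^2\,\tilde q(\theta)$, where
$$\tilde b=\left(2+\tfrac\kappa2\right)\cos\alpha+\left(1-\tfrac\kappa2\right)\cos\beta,\qquad\tilde q=\sqrt2\cos\left(\alpha+\beta+\tfrac\pi4\right).$$
The map $e^{s\Omega}$ translates $\theta$ by $s\nu$, where $\nu=(-\kappa,2+\kappa)$. We denote by $D$ the derivative along $\nu$. In particular,
$$D\tilde b=\kappa\left(2+\tfrac\kappa2\right)\sin\alpha-\left(2-\tfrac{\kappa^2}2\right)\sin\beta,\qquad|D\tilde q|\le2\sqrt2,\qquad D^2\tilde q=-4\tilde q. \tag{2}$$

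We parametrize trajectories by the *phase* $s$, the angle through which the first oscillator has turned. A *clock* is a Lipschitz function $\tau:[0,\infty)\to[0,\infty)$ with $\tau(0)=0$ and $|\tau'-1|\le\epsilon$ almost everywhere. It gives the time as a function of the phase. Switching signals correspond to the clocks with $\tau'\in\{1-\epsilon,1+\epsilon\}$ almost everywhere. The set $\mathcal T$ of all clocks is convex, and it is compact for locally uniform convergence.

The trajectory and the cost associated with $(x,\tau)$ are
$$\zeta(s)=e^{s\Omega-\tau(s)\Lambda}x,\qquad J(x,\tau)=\int_0^\infty c(\zeta(s))\,\tau'(s)\,ds .$$
Along a trajectory, $z_j$, $r_j$, $\rho$ and $\theta$ denote the coordinates of $\zeta(s)$. Thus
$$\theta'=\nu,\qquad\rho'=-3\lambda\tau'\rho,\qquad(r_1^2)'=-4\lambda\tau'r_1^2,$$
and $r_1/r_2$ is proportional to $e^{-\lambda\tau(s)}$. Define
$$X(s)=-\int_s^\infty\rho\,D\tilde b(\theta),\qquad Y(s)=-\int_s^\infty r_1^2\,D\tilde q(\theta),\qquad\varphi=X+Y .$$
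We call $\varphi$ the *switching function*. Its derivative $\varphi'(s)$ is a fixed quadratic form evaluated at $\zeta(s)$.

**Lemma 1.** *There is a quadratic form $J_0$, independent of $\tau$, such that*
$$J(x,\tau)=J_0(x)-\frac{X(0)}{3\lambda}-\frac{Y(0)}{4\lambda}. \tag{3}$$
*In particular, $J$ is continuous on $\mathbb R^4\times\mathcal T$. If $\tau$ and $\tau+d$ are clocks and $d'$ has bounded support, then*
$$J(x,\tau+d)-J(x,\tau)=\int_0^\infty d'\,e^{-3\lambda d}\left[\varphi+(e^{-\lambda d}-1)Y\right]ds, \tag{4}$$
*where $\varphi$ and $Y$ belong to $(x,\tau)$.*

*Proof.* The contribution of $3\|\cdot\|^2$ to $J$ is a quadratic form that does not depend on $\tau$. Integration by parts shows that $b$ contributes $(b(x)-X(0))/(3\lambda)$ and that $q$ contributes $(q(x)-Y(0))/(4\lambda)$. This gives (3), and continuity follows by dominated convergence.

Replacing $\tau$ by $\tau+d$ multiplies $X'$ by $e^{-3\lambda d}$ and $Y'$ by $e^{-4\lambda d}$. The left side of (4) therefore equals
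$$\int_0^\infty\left[\frac{e^{-3\lambda d}-1}{3\lambda}X'+\frac{e^{-4\lambda d}-1}{4\lambda}Y'\right]ds=\int_0^\infty d'\left[e^{-3\lambda d}X+e^{-4\lambda d}Y\right]ds .$$
Substituting $X=\varphi-Y$ gives (4). ∎

The switching function is close to an explicit function of the state, whatever the clock.

**Lemma 2.** *For every $(x,\tau)$, the quantities*
$$|X-\rho(2\cos\alpha+\cos\beta)|,\qquad|X'+2\rho\sin\beta|,\qquad|X''+4\rho\cos\beta|$$
*are at most $\delta\rho$. The quantities $|Y-r_1^2\tilde q|$ and $|Y''+4r_1^2\tilde q|$ are at most $\delta r_1^2$. The bounds on second derivatives hold almost everywhere.*

*Proof.* Integration by parts gives
$$X-\rho\tilde b=-3\lambda\int_s^\infty(\tau'-1)\rho\,\tilde b-3\lambda\int_s^\infty\rho\,\tilde b .$$
Since $|\tilde b|\le3$ and $3\lambda\int_s^\infty\rho\le\rho(s)/(1-\epsilon)$, the first term has modulus at most $4\epsilon\rho$.

The function $s\mapsto\tilde b(\theta(s))$ has a primitive bounded by $2/\kappa+1\le7/\epsilon$. As $\rho$ is nonincreasing, a second integration by parts bounds the second term by $3\lambda\cdot2\rho\cdot7/\epsilon=42\epsilon\rho$. Together with $|\tilde b-2\cos\alpha-\cos\beta|\le\kappa$, this proves the first estimate.

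The same computation gives $|Y-r_1^2\tilde q|\le(2\epsilon+8\lambda)r_1^2$.

By (2), both $|D\tilde b+2\sin\beta|$ and $|D^2\tilde b+4\cos\beta|$ are at most $2\epsilon$. The remaining estimates follow from
$$X'=\rho D\tilde b,\qquad X''=\rho\,(D^2\tilde b-3\lambda\tau'D\tilde b),\qquad Y''=r_1^2(-4\tilde q-4\lambda\tau'D\tilde q).\qquad∎$$

**Lemma 3.** *If $z_1\ne0$, then the zeros of $\varphi$ are isolated. Moreover, the sign of $\varphi$ immediately to the right of any $s_0\ge0$ is determined by $\zeta(s_0)$ and $\varphi(s_0)$.*

*Proof.* Since $\zeta(s_0)$ determines $\varphi'(s_0)$, only the case $\varphi(s_0)=\varphi'(s_0)=0$ needs attention. Put
$$w=z_2+(1+\mathrm i)z_1,\qquad g=z_1w,\qquad h=2\operatorname{Re}(z_1\bar z_2),\qquad N=\rho+r_1^2>0 .$$
Lemma 2 and $Y'=r_1^2D\tilde q$ give
$$|\varphi-h-\operatorname{Re}g|\le\delta N,\qquad|\varphi'+2\operatorname{Im}g|\le\delta N,\qquad|\varphi''+4\operatorname{Re}g|\le\delta N. \tag{5}$$
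At $s_0$, both $|g|$ and $|h|$ are therefore at most $R:=|\operatorname{Re}g|+\delta N$.

From $r_1^2+h/2=\operatorname{Re}(z_1\bar w)\le|g|$, we get $r_1^2\le1.5R$. Then $\rho\le|g|+\sqrt2r_1^2\le3.2R$. Hence $N\le5R$, which gives $|\operatorname{Re}g|\ge0.19N$ at $s_0$.

By (5) and continuity, $\varphi''$ has the sign of $-\operatorname{Re}g(s_0)$ almost everywhere near $s_0$. As $\varphi'$ is locally Lipschitz, $\varphi$ has this same sign on a punctured neighborhood of $s_0$. ∎

To treat both value functions together, fix $\eta\in\{1,-1\}$. We call a clock *optimal for $x$* if it minimizes $\eta J(x,\cdot)$ over $\mathcal T$. Optimal clocks exist by compactness, and we write $\bar J(x)$ for their cost.

Part (ii) of the next lemma is the first *key* step. It rules out certain double zeros of the switching function.

**Lemma 4.** *Let $z_1\neq0$, and let $\tau$ be optimal for $x$. Then:*

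*(i) $\tau'=1-\eta\epsilon\operatorname{sign}\varphi$ almost everywhere;*

*(ii) there is no $s_0\ge0$ with $\varphi(s_0)=\varphi'(s_0)=0$ and $\eta Y(s_0)>0$.*

*Proof.* (i) Given $s_1>0$, let $\hat\tau$ be the clock with slope $1-\eta\epsilon\operatorname{sign}\varphi$ on $[0,s_1]$ and slope $\tau'$ afterward. Apply (4) with $d=a(\hat\tau-\tau)$, divide by $a$, and let $a\downarrow0$. This gives
$$\int_0^{s_1}\eta(\hat\tau'-\tau')\varphi\,ds\ge0 .$$
The integrand equals $-\epsilon|\varphi|-\eta(\tau'-1)\varphi\le0$, so it vanishes almost everywhere. By Lemma 3, $\tau'=\hat\tau'$ almost everywhere.

(ii) Suppose that such an $s_0$ exists, and let $\ell>0$. Modify $\tau$ by setting its slope on $[s_0,s_0+\ell]$ equal to $1+\epsilon$, or equal to $1-\epsilon$, and keeping its slope elsewhere. The two resulting clocks differ by $2\epsilon\ell$ at $s_0+\ell$. Hence one of them, written $\tau+d$, satisfies $|d(s_0+\ell)|\ge\epsilon\ell$.

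As $\ell\to0$, we have $\varphi=o(\ell)$, $d=O(\ell)$ and $Y=Y(s_0)+O(\ell)$, uniformly on $[s_0,s_0+\ell]$. Thus (4) gives
$$\eta J(x,\tau+d)-\eta J(x,\tau)=-\frac\lambda2\,\eta Y(s_0)\,d(s_0+\ell)^2+o(\ell^2).$$
This is negative for small $\ell$, which contradicts optimality. ∎

**Corollary 1.** *We have $\bar J=J^\star$ for $\eta=1$, and $\bar J=J^\circ$ for $\eta=-1$. From each state, the value is attained by a signal that switches finitely often on bounded intervals.*

*Proof.* If $z_1\neq0$, Lemmas 3 and 4(i) show that every optimal clock comes from such a signal. If $z_1=0$, all clocks have the same cost by (3). ∎

Let $\Sigma$ be the set of states with $z_1\ne0$ that have at least two optimal clocks.

**Lemma 5.** *Let $z_1\ne0$, and suppose that $t\mapsto\bar J(e^{t\Lambda}x)$ is differentiable at $t=0$. Then $x\notin\Sigma$, and the optimal clock satisfies*
$$\frac{d}{dt}\bar J(e^{t\Lambda}x)\Big|_{t=0}=\nabla J_0(x)^\top\Lambda x-\varphi(0). \tag{6}$$
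*In particular, $\bar J$ is non-differentiable at every point of $\Sigma$.*

*Proof.* Let $\tau$ be any optimal clock. Replacing $x$ by $e^{t\Lambda}x$ multiplies $X(0)$ by $e^{3\lambda t}$ and $Y(0)$ by $e^{4\lambda t}$. By (3), the right side of (6) is the derivative of $J(e^{t\Lambda}x,\tau)$ at $t=0$.

The function $t\mapsto\eta J(e^{t\Lambda}x,\tau)-\eta\bar J(e^{t\Lambda}x)$ is nonnegative and vanishes at $0$. Its derivative there is zero, which proves (6). Hence all optimal clocks have the same value of $\varphi(0)$.

Suppose that two optimal clocks differ. Let $[0,s_0]$, with $s_0\ge0$, be the largest initial interval on which they agree. Their trajectories agree on it, and so do their switching functions. By Lemma 3, the switching functions have the same nonzero sign immediately after $s_0$. By Lemma 4(i), the clocks agree beyond $s_0$, a contradiction. ∎

**Lemma 6.** *Let $x\notin\Sigma$ have $z_1\ne0$. Let $x_k\to x$, and let $\tau_k$ be optimal for $x_k$. Then $\tau_k$ converges to the optimal clock for $x$. The switching functions and their derivatives converge locally uniformly.*

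*Proof.* By continuity of $J$, every limit point of $(\tau_k)$ in the compact set $\mathcal T$ is optimal for $x$. There is only one such clock. The last claim follows from the definition of $\varphi$ and dominated convergence. ∎

We now show that $\Sigma$ meets arbitrarily short arcs. The fixed error $\delta$ of Lemma 2 is too large for this, so we identify the exact limiting profile of the switching function. For a function $F$ on $\mathbb R^2$, let $\|F\|_L$ be the larger of its supremum norm and its Lipschitz constant, both taken with respect to $|\cdot|_\infty$. Put
$$G_0(\theta)=(2\cos\alpha+\cos\beta,\;-2\sin\beta).$$

**Lemma 7.** *There is a map $G:\mathbb R^2\to\mathbb R^2$, $2\pi$-periodic in each variable, with $\|G-G_0\|_L\le\delta$ and the following property. For every $x$ with $r_1r_2\neq0$, every optimal clock and every phase,*
$$\left|\frac{(\varphi,\varphi')}{\rho}-G(\theta)\right|_\infty\le3\,\frac{r_1}{r_2}.$$

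*Proof.* Define the averaging operator
$$(\mathcal MF)(\theta)=3\lambda\int_0^\infty e^{-3\lambda u}F(\theta+u\nu)\,du .$$
It increases neither the supremum norm nor the Lipschitz constant. It multiplies $e^{\mathrm i\alpha}$ and $e^{\mathrm i\beta}$ by numbers of modulus at most $3\lambda/\kappa\le9\epsilon$. Thus $\|\mathcal M\tilde b\|_L\le27\epsilon$, while $\|\tilde b\|_L\le3$.

The periodic real functions $F$ with $\|F\|_L\le4$ form a complete space for the supremum norm. The map $F\mapsto\tilde b-\mathcal M\tilde b+\eta\epsilon\mathcal M|F|$ is a contraction of this space into itself. Its fixed point satisfies
$$W=\tilde b-\mathcal M\tilde b+\eta\epsilon\mathcal M|W|,\qquad\|W-\tilde b\|_L\le31\epsilon. \tag{7}$$
Let $G=(W,D\tilde b)$. By (2) and (7), $\|G-G_0\|_L\le\delta$.

Now take an optimal clock, and put $U=X/\rho$. This function is bounded by Lemma 2. By Lemma 4(i),
$$U'=3\lambda U+D\tilde b(\theta)-3\lambda\eta\epsilon\,U\operatorname{sign}\varphi$$
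almost everywhere. Since $U$ is bounded, integration gives
$$U(s)=(\tilde b-\mathcal M\tilde b)(\theta(s))+3\lambda\eta\epsilon\int_0^\infty e^{-3\lambda u}\,(U\operatorname{sign}\varphi)(s+u)\,du. \tag{8}$$

Lemma 2 gives $|\varphi/\rho-U|=|Y|/\rho\le1.5\,r_1/r_2$. If $U$ and $\varphi$ have different signs, then $|U|\le1.5\,r_1/r_2$. In all cases, $U\operatorname{sign}\varphi$ differs from $|U|$ by at most $3r_1/r_2$.

Let $E(s)=\sup_{u\ge s}|U(u)-W(\theta(u))|$. Subtract (7) from (8) and use that $r_1/r_2$ decreases. This gives $E\le\epsilon(E+3r_1/r_2)$, so $E\le4\epsilon r_1/r_2$. Hence $|\varphi/\rho-W(\theta)|\le2r_1/r_2$.

Finally, $|\varphi'/\rho-D\tilde b(\theta)|=|Y'|/\rho\le2\sqrt2\,r_1/r_2$. ∎

The map $G$ has a zero that survives continuous perturbations, and this zero lies in the region forbidden by Lemma 4(ii).

**Lemma 8.** *There is $\theta^*\in\mathbb R^2$ such that, for each $a\in(0,0.02]$, the square $\mathcal K_a=\{\theta:|\theta-\theta^*|_\infty\le a\}$ has the following properties.*

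*(i) Every continuous map $\hat G:\mathcal K_a\to\mathbb R^2$ with $|\hat G-G|_\infty\le a/2$ on $\mathcal K_a$ has a zero.*

*(ii) $\eta\tilde q>0.2$ on $\mathcal K_a$.*

*Proof.* The map $G_0$ vanishes at $\theta^0=(-2\pi\eta/3,\,0)$, where its Jacobian is $L=\operatorname{diag}(\eta\sqrt3,-2)$. On the square $|\theta-\theta^0|_\infty\le0.1$, its Jacobian differs from $L$ by at most $0.3$ in the induced norm.

Hence the map $\theta\mapsto\theta-L^{-1}G(\theta)$ is $\frac12$-Lipschitz on this square. It moves $\theta^0$ by at most $\delta$, so it maps the square into itself. Its fixed point $\theta^*$ satisfies $|\theta^*-\theta^0|_\infty\le0.02$.

For $\hat G$ as in (i), the map $\theta\mapsto\theta-L^{-1}\hat G(\theta)$ sends $\mathcal K_a$ into itself. Brouwer's theorem gives a fixed point, which is a zero of $\hat G$.

For (ii), note that $\eta\tilde q(\theta^0)=(\sqrt3-\eta)/2>0.36$. On $\mathcal K_a$, the function $\tilde q$ differs from $\tilde q(\theta^0)$ by at most $2\sqrt2\cdot0.04<0.12$. ∎

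The second *key* step combines these facts with the irrationality of $\omega$.

**Lemma 9.** *Let $\bar r_1,\bar r_2>0$, $\bar\theta\in\mathbb R^2$ and $a\in(0,0.02]$. For $|u|\le3a$, let $x_u$ be the state with radii $\bar r_1,\bar r_2$ and angles $\bar\theta+(u,0)$. Then $x_u\in\Sigma$ for some $u$.*

*Proof.* Suppose not. Then each $x_u$ has a unique optimal clock. Let $\varphi_u$, $\rho_u$ and $Y_u$ be the associated functions. By Lemma 6, the values $\varphi_u(s)$, $\varphi_u'(s)$ and $\rho_u(s)$ are jointly continuous in $(u,s)$.

The ratio of the components of $\nu$ is irrational. By Kronecker's theorem, there are arbitrarily large $s_1$, and corresponding $k\in\mathbb Z^2$, such that
$$|\bar\theta+s_1\nu-2\pi k-\theta^*|_\infty\le a .$$
For $\vartheta\in\mathcal K_a$, let $(u,s)$ be the solution of
$$\bar\theta+(u,0)+s\nu=\vartheta+2\pi k .$$
It depends affinely on $\vartheta$, and it satisfies $|s-s_1|\le a$ and $|u|\le2a+\kappa a\le3a$. We can thus define a continuous map on $\mathcal K_a$ by
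$$\hat G(\vartheta)=\frac{(\varphi_u(s),\varphi_u'(s))}{\rho_u(s)} .$$

Lemma 7 gives
$$|\hat G(\vartheta)-G(\vartheta)|_\infty\le3\,\frac{\bar r_1}{\bar r_2}\,e^{-\lambda(1-\epsilon)(s_1-a)},$$
which is at most $a/2$ for large $s_1$. By Lemma 8(i), $\hat G$ has a zero. At the corresponding $(u,s)$, we have $\varphi_u(s)=\varphi_u'(s)=0$.

Lemmas 2 and 8(ii) also give $\eta Y_u(s)\ge(0.2-\delta)\,r_1(s)^2>0$. This contradicts Lemma 4(ii). ∎

**Corollary 2.** *The set $\Sigma$ has infinite $\mathcal H^3$ measure in every nonempty open subset of $\mathbb R^4$. In particular, $\bar J$ is non-differentiable on a dense set.*

*Proof.* Every nonempty open set contains a compact box in the coordinates $(r_1,r_2,\alpha,\beta)$ on which these coordinates are bi-Lipschitz. Choose $k$ disjoint closed slabs in the box by restricting $\alpha$ to nondegenerate intervals.

By Lemma 9, the part of $\Sigma$ in each slab projects onto the whole $(r_1,r_2,\beta)$-face of the box. Its $\mathcal H^3$ measure is therefore at least a positive constant that does not depend on $k$. Sum over the slabs and let $k\to\infty$. The last claim follows from Lemma 5. ∎

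This proves (a). The first assertion of (b) is Corollary 1, and the second is the next lemma.

**Lemma 10.** *Select an optimal trajectory from each initial state. If a real-analytic function $p:\mathbb R^4\to\mathbb R$ vanishes at all their switching states, then $p\equiv0$.*

*Proof.* Consider the open set
$$\mathcal O=\{0<r_1<r_2/100,\quad|\alpha-\pi/2|<0.01,\quad|\beta-\pi/4|<0.01\}.$$
For $x\in\mathcal O$ and $s\in[0,\pi/4]$, Lemma 2 and (2) show that $(\varphi,\varphi')/\rho$ is within $0.05$ of $(\cos\beta,-2\sin\beta)$ in each component. Hence $\varphi(0)>0>\varphi(\pi/4)$, and $\varphi'<0$ on $[0,\pi/4]$.

By Lemma 4(i), the selected trajectory first switches at the unique zero $T(x)$ of $\varphi$ in this interval. Until then, $\zeta(s)=e^{sB}x$, where $B=\Omega-(1-\eta\epsilon)\Lambda$.

Let $\mathcal D$ be the set of points of $\mathcal O$ at which $\bar J$ is differentiable. It has full measure in $\mathcal O$. By Lemmas 5 and 6, $T$ is continuous at each point of $\mathcal D$.

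Suppose that $p\not\equiv0$, and put $F(x,s)=p(e^{sB}x)$. Then $F(x,T(x))=0$ on $\mathcal D$. Some $x\in\mathcal D$ has $p(x)\ne0$, and for this $x$ the analytic function $F(x,\cdot)$ is not identically zero. There is thus a least $k\ge1$ such that
$$\partial_s^kF(x^0,T(x^0))\neq0\quad\text{for some }x^0\in\mathcal D.$$
By minimality, $\partial_s^{k-1}F(x,T(x))=0$ for all $x\in\mathcal D$. Apply the implicit function theorem to $\partial_s^{k-1}F$, and use the continuity of $T$ at $x^0$. It follows that, near $x^0$, the function $T$ agrees on $\mathcal D$ with a continuous function defined on a full neighborhood of $x^0$.

Now $\varphi(0)=-\int_0^{T(x)}\varphi'$ is a fixed continuous function of $(x,T(x))$. By (6), $\nabla\bar J(x)^\top\Lambda x$ agrees almost everywhere near $x^0$ with a continuous function $\chi$. Since $\bar J$ is locally Lipschitz, Fubini's theorem gives
$$\bar J(e^{t\Lambda}x)-\bar J(x)=\int_0^t\chi(e^{u\Lambda}x)\,du$$
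for almost all $x$ near $x^0$ and all small $|t|$. By continuity, this holds for all $x$ near $x^0$.

Lemma 5 then shows that $\Sigma$ misses a neighborhood of $x^0$. This contradicts Corollary 2. ∎

#### 2) Case $n>4$

Write the state as $(x,x')\in\mathbb R^4\times\mathbb R^{n-4}$. Use the modes $\operatorname{diag}(A_i,-I)$ and the cost $c(x)+\|x'\|^2$. The modes still commute, the system is stable, and the cost is positive definite. The value function is $\bar J(x)+\frac12\|x'\|^2$, and the optimal signals are unchanged.

The value function is therefore non-differentiable on $\Sigma\times\mathbb R^{n-4}$. The proof of Corollary 2 gives (a), with $x'$ included among the coordinates of the face. The proof of Lemma 10 gives (b), with $\mathcal O\times\mathbb R^{n-4}$, $\operatorname{diag}(B,-(1-\eta\epsilon)I)$ and $\operatorname{diag}(\Lambda,0)$ in place of $\mathcal O$, $B$ and $\Lambda$.

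#### Rational matrices

Properties (a) and (b) are preserved by invertible linear changes of coordinates. Substitute $x_4=\omega y$. In the coordinates $(x_1,x_2,x_3,y)$, the two modes are
$$\frac1{1\mp\epsilon}\begin{bmatrix}0&-1&0&0\\1&0&0&0\\0&0&0&-(1+\epsilon)\\0&0&1&0\end{bmatrix}-\epsilon^2\operatorname{diag}(2,2,1,1),$$
and the cost is
$$4x_1^2-2x_1x_2+2x_2^2+3x_1x_3+3x_3^2+(1+\epsilon)(x_2y+3y^2).$$
All coefficients are rational, since $\epsilon=10^{-4}$. This completes the proof of Theorem 2. ∎

## V. Conclusions

For stable switched linear systems with quadratic cost, the dense non-differentiability found in [1] extends to continuous time, but it needs more state variables. It is impossible in the plane, and it occurs in every dimension $n\ge4$ with two commuting rational modes. In these examples, finitely many analytic inequalities also cannot describe an optimal feedback.

The smallest dimension in which dense non-differentiability occurs in this setting is therefore three or four. We have not decided which. Our construction uses two incommensurate frequencies of the same mode, and a $3\times3$ matrix cannot supply them.
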